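\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cay}{\mathcal{C}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Fourier access model for real diagonally dominant matrices:\\
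matrix functions and determinants without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical solver pays for a pole near the spectrum once, when it factorizes
the shifted matrix. Del Corso observed that a quantum circuit built from a block
encoding pays at every application, which cancels the benefit of rational
approximation. We show that for a real matrix $A$ that has nonnegative diagonal
and is diagonally dominant by rows and by columns, symmetric or not, one
classical precomputation pays for all the poles in a left half-plane.

The matrix is given explicitly, with $m$ nonzero entries, and circuits may read a
classical table in superposition (QRAM). In time nearly linear in $m$ we build a
table and a circuit of polylogarithmic size that acts as a Fourier transform for
$A$. Conjugating a diagonal matrix of samples of $f$ by this circuit gives a
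block encoding of $f(A)$, without subnormalization, for every $f$ analytic and
bounded by one on $\re\lambda>-\gamma$. The dependence on $1/\gamma$, on the
accuracy and on the magnitude of the entries is polylogarithmic. In the same
model, $t$ steps of any Markov chain with a given positive stationary
distribution, reversible or not, are encoded at a cost polylogarithmic in $t$.

As an application, the determinant of a nonsingular row diagonally dominant
integer matrix of order $N$ is approximated to relative error $\eps$ in quantum
time $\Ot(m+N/\eps)$ with QRAM. This includes the precomputation and hides a
polylogarithmic dependence on the entries and the condition number. Spanning
trees of graphs and Euler tours of directed graphs are approximately counted
within the same time.
\end{abstract}

\section{Introduction}

The evolution of a Markov chain, the solution of a discretized
convection--diffusion equation and the number of spanning trees of a graph are
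all expressed by functions of a sparse matrix. After scaling, the matrix is a
contraction $W\in\R^{N\times N}$, and a function $f(z)=\sum_nf_nz^n$ analytic on
the closed unit disk acts on it as
\begin{equation}\label{eq:fdef}
f(W)=\sum_{n\ge0}f_nW^n .
\end{equation}
The choice $f(z)=z^t$ gives $t$ steps of the chain, $1/(w-z)$ gives a shifted
solve, and the trace of $\log(w-z)$ gives a determinant. The difficult functions
are those that stay bounded only up to a small distance $\eta$ outside the unit
circle. They need polynomials of degree about $1/\eta$, and the general quantum
algorithms have a cost proportional to that degree.

Del Corso~\cite{DC26} proposed to avoid the high degree by accessing a Hermitian
matrix $H$ through its Cayley transform
\[
\Cay_{\sigma,\gamma}(H)=(H-\sigma I-i\gamma I)(H-\sigma I+i\gamma I)^{-1},
\]
whose pole can be put next to the difficulty of $f$. That work leaves two
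obstacles.
\begin{itemize}
\item \emph{The cost of a pole.} Built from a block encoding, the transform
costs about $\norm H/\gamma$ at each use, which offsets the saving in degree.
The construction has no counterpart of a stored factorization. The cheaper
realizations in~\cite{DC26} need rank-one structure with smooth generators.
\item \emph{The reachable class.} One transform has one pole, and signal
processing of a product of transforms does not give a free numerator.
\end{itemize}
In this paper we remove both obstacles for real diagonally dominant matrices, at
the price of one classical precomputation whose result is kept in a quantum
readable memory. We do not assume symmetry, and this changes the problem. The
spectrum of a symmetric contraction approaches the unit circle only at $\pm1$,
so logarithmically many poles cover all the relevant scales. The spectrum of a
nonsymmetric one can approach every point of the circle, and its eigenvectors
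may not form a basis. There are then about $1/\eta$ essentially different poles,
and the precomputation has to serve all of them.

\subsection{Contributions}

Our matrices are the \emph{walk matrices} of Definition~\ref{def:walk}. They
include every Markov chain with a given positive stationary distribution, in the
inner product of that distribution. They also include $I-A/\alpha$ when $A$ is
real, has diagonal in $[0,\alpha]$ and is diagonally dominant by rows and
columns. The cost of a circuit is its number of gates and of look-ups in a
classical table. Below, $m$ is the size of the sparse input, and $\Ot$ hides a
polynomial in the bit length of the entries and in the logarithms of the other
parameters.

The main result is Theorem~\ref{thm:main}. In classical time $\Ot(m)$ we
construct a circuit of cost $\Ot(1)$ for an isometry $J$ such that
\begin{equation}\label{eq:intro}
\bigl\|f(W)-J^*\bigl(\diag(f(z_0),\dots,f(z_{T-1}))\otimes I\bigr)J\bigr\|\le\eps
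\end{equation}
for every $f$ analytic and bounded by one in the disk of radius $(1+\eta)^2$.
The nodes $z_j$ are equispaced on the circle of radius $1+\eta$. The circuit and
the table do not depend on $f$, and their sizes are polylogarithmic in $1/\eta$
and $1/\eps$.

Regarding the reachable class, two applications of $J$ encode a Cayley transform
with any centre, a bounded rational function with free numerator, the
exponential $e^{-tA}$, or the power $W^t$. None of them is subnormalized. The
distance of the poles and the time enter only through their logarithms
(Corollaries~\ref{cor:block} and~\ref{cor:half}). Functions of Kronecker sums
need only the tables of the summands (Corollary~\ref{cor:tensor}).

The precomputation reads the whole matrix, so a single application gives no
exponential speedup over classical methods. The gain appears when the encoding
is used many times. Theorem~\ref{thm:det} approximates the determinant of a
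nonsingular row diagonally dominant integer matrix to relative error $\eps$ in
total time $\Ot(m+N/\eps)$, with a polylogarithmic dependence on the condition
number. For sparse matrices and constant $\eps$ this is optimal up to the hidden
factors.

\subsection{Relation to prior work}

Quantum algorithms for functions of nonnormal matrices use dilations or
polynomial expansions~\cite{ALL23,LS24,WLCL26}. Their cost is linear in the
degree or in the time, and without precomputation this is necessary even for
permutations (Remark~\ref{rem:lower}). Symmetry gives a square root: reversible
chains are advanced by $t$ steps at cost $\Ot(\sqrt t)$~\cite{AS19}, and there
is a similar gain for diagonally dominant positive definite
systems~\cite{OD21}. Costs independent of the condition number, up to
logarithms, are known when a diagonalizing circuit is available~\cite{TAWL21}
and for elliptic problems on structured grids~\cite{DP24}.

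With a table, the power $W^t$ of a Markov chain can be encoded by storing it,
which takes $N^2$ entries. One can store a sparsifier of it
instead~\cite{APPSV23}, which takes $\Ot(N/\eps^2)$ entries. Determinants
require accuracy of order $1/N$, where sparsification saves nothing. Our table
is nearly linear at this accuracy, and it serves every $f$.

For counting the spanning trees of an undirected graph within a constant factor,
classical algorithms have progressed from $\Ot(N^2)$~\cite{DPPR17} to
$\Ot(m^{3/2})$~\cite{LPY25} and $\Ot(m+N^{3/2})$~\cite{LY26}. The quantum
algorithms for spectral sums~\cite{LuS20} depend polynomially on the condition
number. We know of no earlier nearly linear algorithm, classical or quantum, for
general undirected or Eulerian graphs.

Several of our ingredients are known. The isometry $J$ is a finite form of the
shift model of a contraction~\cite{Rota60,SF10}. Repeated squaring with
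sparsification comes from~\cite{RV05,PS14}. Sampling a directed graph on
expanders and then repairing its degrees comes from~\cite{CKP17}, and the first
identity in~\eqref{eq:square} is a form of the singular value approximation
of~\cite{APPSV23}. Crude approximations of dyadic powers were corrected to high
accuracy in~\cite{AKM20,CHLTW23}, for the purpose of derandomization. Writing a
trajectory as a linear system is standard in quantum algorithms~\cite{Ber14},
where the condition number grows with the length of the trajectory.

The classical analyses just cited measure errors in energy norms, which can
differ from the Euclidean norm by a power of the condition number. A quantum
circuit pays that factor as subnormalization. The new step is to use edge
variables at every level, so that the energy norms become Euclidean. We show
that the maps between consecutive levels have short circuits
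(Proposition~\ref{prop:square}). A trajectory of length $T$ then solves an exact
linear system of condition number $O(\log^2T)$ (Proposition~\ref{prop:system}).

\section{Preliminary Results and Notation}

We write $\norm\cdot$ for the spectral norm and $X^+$ for the pseudoinverse. For
a matrix-valued $f$, formula~\eqref{eq:fdef} is read as
$f(W)=\sum_nW^n\otimes f_n$.

\begin{definition}\label{def:walk}
Let $S$ be an integer matrix of order $N$ and let $d\in\{1,\dots,2^b\}^N$
satisfy $\sum_j|S_{ij}|\le d_i$ and $\sum_j|S_{ji}|\le d_i$ for all $i$. Then
\[
W=\diag(d)^{-1/2}\,S\,\diag(d)^{-1/2}
\]
is a \emph{walk matrix}. A \emph{dominant matrix} is $A=D^{-1/2}A_0D^{-1/2}$,
where $A_0$ and $D$ have integer entries of modulus at most $2^b$, $D$ is
diagonal and positive, and $(A_0)_{ii}$ is at least $\sum_{j\ne i}|(A_0)_{ij}|$
and at least $\sum_{j\ne i}|(A_0)_{ji}|$. The input is the pair $(S,d)$ or
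$(A_0,D)$, and $m$ is $N$ plus the number of nonzero entries of $S$ or $A_0$.
\end{definition}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:schur}
\sum_i|S_{ij}|\le\tau a_j,\quad\sum_j|S_{ij}|\le\tau c_i
\quad\Longrightarrow\quad
\bigl\|\diag(c)^{-1/2}S\diag(a)^{-1/2}\bigr\|\le\tau ,
\end{equation}
so a walk matrix is a contraction. If $A$ is dominant, then $I-2^{-b}A$ is a
walk matrix, with $S=2^bD-A_0$ and $d_i=2^bD_{ii}$.

A Markov chain with transition matrix $P$ and stationary distribution $\pi>0$
corresponds to $S_{ij}=\pi_iP_{ij}$ and $d=\pi$, that is, to
$W=\diag(\pi)^{1/2}P\diag(\pi)^{-1/2}$. Such data are made integral by scaling,
rounding $S$ towards zero and rounding $d$ upwards. With
$b=O(\log(N/(\xi\min_i\pi_i)))$ this changes $W$ by at most $\xi$. For the
functions in~\eqref{eq:intro} it changes $f(W)$ by at most
$\xi\sum_nn(1+\eta)^{-2n}\le\xi/\eta^2$.

\medskip\noindent\textbf{Pairs of isometries.} To two isometries $R,L$ with the
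same target space we attach the contractions
\begin{equation}\label{eq:defects}
\begin{gathered}
W=L^*R,\qquad C=(I-LL^*)R=R-LW,\\
B=L^*(I-RR^*)=L^*-WR^* .
\end{gathered}
\end{equation}
Then $C^*C=I-W^*W$, so $Cx$ carries the norm that $x$ loses in one step.

\medskip\noindent\textbf{Graphs.} Unless stated otherwise, a graph is a
bipartite multigraph with positive weights $w_e$ and no isolated vertices. An
edge $e$ joins a source $e^-$ to a target $e^+$. If $a$ and $c$ are the weighted
degrees of the sources and the targets, the isometries of the graph are
\[
(Rx)_e=\sqrt{w_e/a_{e^-}}\;x_{e^-},\qquad (Ly)_e=\sqrt{w_e/c_{e^+}}\;y_{e^+}.
\]
Its matrix $H=L^*R$ satisfies $H\sqrt a=\sqrt c$ and $H^*\sqrt c=\sqrt a$. Its
normalized Laplacian is
\[
\Gamma(H)=\begin{pmatrix}I&-H^*\\-H&I\end{pmatrix}=[R,\,-L]^*[R,\,-L],
\]
and its \emph{gap} is the second smallest eigenvalue of $\Gamma(H)$. The graph
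is \emph{balanced}, of order $n$, if its sources and its targets are both
indexed by $\{1,\dots,n\}$ and $a=c$.

Two nonnegative vectors with the same sum and with $\nu$ entries in total are
the degrees of a set of at most $\nu$ edges. To find it, repeatedly join a
source and a target that both have positive remaining degree, using the smaller
of the two as the weight. We call this \emph{greedy completion}.

\subsection{Circuits with a table}

A circuit consists of one- and two-qubit gates and of look-ups
$|i\rangle|z\rangle\mapsto|i\rangle|z\oplus t_i\rangle$ in a read-only table of
bits~\cite{GLM08}. Its \emph{cost} is the number of these operations. A look-up
can be replaced by an ordinary circuit of polylogarithmic depth and of size
nearly linear in the table. Without such a memory our costs are therefore
bounds on depth.

A unitary $U$ is a block encoding of $X$ with subnormalization $\alpha$ and
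error $\xi$ if $\norm{X-\alpha(\langle0|\otimes I)U(|0\rangle\otimes I)}\le\xi$,
where $X$ is padded with zeros if needed. Given the parameters $\eta$ and $\eps$
of~\eqref{eq:intro}, we set
\[
\ell=b+\log_2\frac m{\eta\eps}.
\]
The symbol $\poly$ denotes a polynomial that does not depend on the input.

\begin{definition}
A matrix constructed from the input is \emph{cheap} if, for every
$\xi\in(0,1/2)$, it has a block encoding with subnormalization $\poly(\ell)$,
error $\xi$ and cost $\poly(\ell,\log(1/\xi))$, whose circuit and table are
computed classically in time $m\poly(\ell,\log(1/\xi))$.
\end{definition}

\begin{lemma}\label{lem:cheap}
\begin{enumerate}
\item[(a)] An explicitly listed isometry with $m\poly(\ell)$ rows and at most one
nonzero entry per row is cheap, if these entries are signed square roots of
rationals with $\poly(\ell)$ bits.
\item[(b)] Cheapness is preserved by adjoints, by products of two factors, by
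sums and block matrices with $\poly(\ell)$ terms, and by tensor products with
the identity on $\poly(\ell)$ qubits.
\item[(c)] If $X$ is cheap and $\norm{X^+}\le\poly(\ell)$, then $X^+$ is cheap.
If $X$ is also injective, then $X(X^*X)^{-1/2}$ is cheap with subnormalization
one.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given a column index, prepare the column by a binary tree of rotations whose
angles are in the table~\cite{KP17}. The trees have total size proportional to
the number of rows. The row determines the column, so further look-ups erase the
column index.

(b) These follow from the product and linear combination rules
of~\cite[Lemmas 52, 53]{GSLW19}.

(c) The nonzero singular values of $X/\alpha$ lie in $[1/\kappa,1]$ with
$\kappa=\poly(\ell)$. There are odd polynomials of degree
$n=O(\kappa\log(\kappa/\xi'))$, bounded by one on $[-1,1]$, that approximate
$1/(2\kappa x)$ and $1$ within $\xi'$ on this interval. Singular value
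transformation applies them with $n$ uses of the block
encoding~\cite[Theorems 26, 41]{GSLW19}. An error $\xi''$ in the block causes an
error $O(n\sqrt{\xi''})$~\cite[Lemma 22]{GSLW19}, and the angles are computed in
time polynomial in $n$ and the precision~\cite{Haah19}.
\end{proof}

Each rule enlarges the polynomials involved. We will nest the rules only to a
fixed depth, independent of the input.

\section{The Fourier encoding}

The access model proposed here is the isometry $J$ of the following theorem.

\begin{theorem}\label{thm:main}
Let $W$ be a walk matrix, let $\eps,\eta\in(0,1/2]$ with $\eta$ a power of two,
and let $\rho=1+\eta$. There are a power of two
$T=O(\eta^{-1}\log(1/(\eta\eps)))$ and a randomized classical algorithm that runs
in time $m\poly(\ell)$ and, with probability at least $0.99$, returns a table
and a circuit of cost $\poly(\ell)$ with the following property.

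Let $J$ be the isometry obtained by running the circuit on a vector of $\C^N$
with the ancillas set to zero. Let $\Pi_j=J^*(|j\rangle\langle j|\otimes I)J$,
where $j$ is the content of the first $\log_2T$ qubits, and let
$z_j=\rho e^{2\pi ij/T}$. Then
\begin{equation}\label{eq:main}
\Bigl\|f(W)-\sum_{j=0}^{T-1}\Pi_j\otimes f(z_j)\Bigr\|\le\eps
\end{equation}
for every scalar or matrix-valued $f$ that is analytic, with $\norm f\le1$, in
the disk $|z|<\rho^2$.
\end{theorem}

In this section we identify the matrix that $J$ has to approximate. Its circuit
is built in Sections~\ref{sec:square} and~\ref{sec:cost}.

\subsection{The trajectory map}

Put $V=W/\rho$ and let $C$ be any matrix with $C^*C=I-V^*V$. The \emph{trajectory
map} records what a vector loses at each step:
\begin{equation}\label{eq:obs}
\Ob x=\sum_{s=0}^{T-1}|s\rangle\otimes CV^sx .
\end{equation}
We call the first register the clock. Let $F$ be the Fourier transform on the
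clock, with entries $T^{-1/2}e^{-2\pi ijs/T}$.

\begin{proposition}\label{prop:model}
The singular values of $\Ob$ lie in $[1-\rho^{-2T},1]$. If $J$ is replaced by
$F\Ob$, the left side of~\eqref{eq:main} is at most $2\rho^{-T}(T+\rho/\eta)$.
\end{proposition}
\begin{proof}
For every $k$ we have the telescoping sum
$\sum_{s<k}V^{*s}C^*CV^s=I-V^{*k}V^k$. Taking $k=T$ and using $\norm V\le1/\rho$
gives the first claim.

Let $Z$ be the cyclic shift of the clock, $(Zh)_s=h_{(s+1)\bmod T}$, so that
$\rho Z=F^*\diag(z_j)F$. For $0\le n<T$, split the sum that defines
$\Ob^*Z^n\Ob$ at $s=T-n$. This gives
\[
\Ob^*Z^n\Ob=\bigl(I-V^{*(T-n)}V^{T-n}\bigr)V^n+V^{*(T-n)}\bigl(I-V^{*n}V^n\bigr).
\]
Hence $\norm{V^n-\Ob^*Z^n\Ob}\le2\rho^{n-T}$ for $n<T$, and the same norm is at
most $2$ for all $n$. The matrix to be estimated is
$\sum_n\rho^n(V^n-\Ob^*Z^n\Ob)\otimes f_n$. Cauchy's estimate gives
$\norm{f_n}\le\rho^{-2n}$, so its norm is at most
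$2T\rho^{-T}+2\sum_{n\ge T}\rho^{-n}$.
\end{proof}

\textbf{Example.} If $W$ is the cyclic shift of order $N$, we may take
$C=\sqrt{1-\rho^{-2}}\,I$. Then $F\Ob$ is phase estimation with an exponential
window, and it has a short circuit because $W^s$ is an addition. For a general
chain the powers fill in and $C$ does not commute with $W$. Moreover, a slowly
decaying vector spreads over many values of the clock, each with a small
amplitude. Encoding $C$ and $V^s$ separately would then cost a subnormalization
$\sqrt T$, even if the powers were available.

\section{Squaring a walk without fill-in}\label{sec:square}

We replace two steps of a walk by one step of a sparse walk. The replacement
must also reproduce the vectors $Cx$ and $CWx$ lost in the two steps. We first
sparsify one graph while preserving its degrees, following~\cite{CKP17}.

\begin{lemma}\label{lem:thin}
Consider a graph with $\nu$ vertices and matrix $H$, whose degrees are multiples
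of $2^{-\beta}$. Let $\theta,p\in(0,1)$ and
$s=\lceil320\,\nu\theta^{-2}\log(4\nu/p)\rceil$. From $s$ random edges one
obtains, with probability at least $1-p$, a graph with the same vertices and
degrees, at most $s+\nu$ edges, and matrix $\wt H$ with $\|H-\wt H\|\le\theta$.
Its weights are multiples of $2^{-\beta'}$, where
$\beta'=\beta+O(\log(s/(\nu\theta)))$.
\end{lemma}
\begin{proof}
Draw each edge independently by choosing a uniformly random vertex and then an
incident edge with probability proportional to its weight. An edge $e$ from $i$
to $j$ has probability $w_e(1/a_i+1/c_j)/\nu$. Give each drawn copy the weight
$\omega_e=\nu/(s(1/a_i+1/c_j))$, so that the expected total weight of $e$ is
$w_e$.

Let $v_e$ have the entry $a_i^{-1/2}$ at $i$, the entry $-c_j^{-1/2}$ at $j$, and
zeros elsewhere. The sum of the sampled matrices $\omega_ev_ev_e^*$ has mean
$\Gamma(H)$, and the sum of their diagonal parts has mean $I$. In both sums the
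terms are positive semidefinite with norm at most $\nu/s$, and the mean has norm
at most $2$. The matrix variance is thus at most $2\nu/s$. Put $t=\theta/8$. By
the matrix Bernstein inequality~\cite[Theorem 1.4]{Tropp12}, each sum deviates
from its mean by more than $t$ with probability at most
\[
2\nu\exp\Bigl(-\frac{t^2/2}{2\nu/s+t\nu/(3s)}\Bigr)\le2\nu e^{-st^2/(5\nu)}\le p/2 .
\]
Suppose that neither does. Then the sampled degrees are within factors $1\pm t$
of $a$ and $c$. The sampled matrix, normalized by $a$ and $c$, is within $t$ of
$H$.

Divide the weights by $1+t$. Round them down to multiples of the largest power
of two not exceeding $t(\nu/s)2^{-\beta-2}$. Since
$\omega_e\ge(\nu/s)2^{-\beta-1}$, each weight has been multiplied by a factor in
$[1-2t,1/(1+t)]$. The degrees are now between $1-3t$ and $1$ times the original
ones. The total deficits on the two sides agree, so greedy completion restores
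the degrees. By~\eqref{eq:schur}, the weight removed changes the normalized
matrix by at most $2t(1+t)\le4t$, and the weight added changes it by at most
$3t$. The total error is at most $8t=\theta$.
\end{proof}

On graphs with a large gap, an error that is small in norm factors through the
matrices $B$ and $C$ of~\eqref{eq:defects}. The next lemma gives the factors
explicitly.

\begin{lemma}\label{lem:replace}
Let $H$ be the matrix of a disjoint union of graphs, each of gap at least
$\mu>0$. Replace each of them by a graph with the same vertices and degrees. Let
$R_\circ,L_\circ$ be the isometries of the new union, and put
$\wt H=L_\circ^*R_\circ$ and $\wt G=[R_\circ,\,-L_\circ]$. Assume that
$\|H-\wt H\|\le\mu\vartheta/2$, where $0<\vartheta\le1$.

Let $X$ and $Y$ be isometries into the source and target spaces, and let
$\wt W,\wt B,\wt C$ be attached by~\eqref{eq:defects} to the pair
$R_\circ X,\,L_\circ Y$. Then $\|\wt G^+\|^2\le2/\mu$, and the following hold.
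\begin{enumerate}
\item[(i)] $Y^*HX=\wt W+\wt BE\wt C$ with $\norm E\le\vartheta$, where
\[
E=-(\wt G^+)^*\,\Xi\,\wt G^+,\qquad
\Xi=\begin{pmatrix}0&0\\H-\wt H&0\end{pmatrix}.
\]
\item[(ii)] If $G^*G=\Gamma(H)$, then $\Phi=G\wt G^+$ satisfies
$\norm\Phi^2\le1+\vartheta$ and
\[
G\begin{pmatrix}X\\Y\wt W\end{pmatrix}=\Phi\wt C,\qquad
G\begin{pmatrix}X\wt W^*\\Y\end{pmatrix}=-\Phi\wt B^* .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel $\mathcal K$ of $\Gamma(H)$ is spanned by the vectors
$(\sqrt a,\sqrt c)$ of the individual graphs. The degrees are unchanged, so
$\Gamma(\wt H)$, $\Xi$ and $\Xi^*$ vanish on $\mathcal K$. Also
$\|\Gamma(H)-\Gamma(\wt H)\|\le\mu\vartheta/2$, so $\Gamma(\wt H)\succeq\mu/2$ on
$\mathcal K^\perp$. Hence $\|\wt G^+\|^2\le2/\mu$, and $\wt G^+\wt G$ is the
orthogonal projector onto $\mathcal K^\perp$. It follows that
\[
G=\Phi\wt G,\qquad \Xi=-\wt G^*E\wt G,\qquad \norm E\le\vartheta,
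\]
and that
\[
\Phi^*\Phi=\wt G\wt G^++(\wt G^+)^*\bigl(\Gamma(H)-\Gamma(\wt H)\bigr)\wt G^+
\preceq(1+\vartheta)I .
\]
By~\eqref{eq:defects},
\[
\wt G\begin{pmatrix}X\\Y\wt W\end{pmatrix}=\wt C,\qquad
\wt G\begin{pmatrix}X\wt W^*\\Y\end{pmatrix}=-\wt B^* .
\]
Multiplying by $\Phi$ proves (ii). Since $\wt W=Y^*\wt HX$, part (i) follows from
\[
Y^*(H-\wt H)X=\begin{pmatrix}X\wt W^*\\Y\end{pmatrix}^{\!*}\Xi
\begin{pmatrix}X\\Y\wt W\end{pmatrix}=\wt BE\wt C .\qedhere
\]
\end{proof}

To obtain graphs with a large gap we use the expander decomposition of Saranurak
and Wang~\cite[Theorem 1.2]{SW19}. Given an unweighted graph with $k$ edges and
a parameter $\phi$, it partitions the vertices in time $O(k\log^4k/\phi)$. With
high probability each part induces a subgraph of conductance at least $\phi$,
and $O(\phi k\log^3k)$ edges join different parts. The failure probability can
be lowered by running the algorithm on many disjoint copies and keeping the copy
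with the fewest cut edges.

\begin{proposition}\label{prop:square}
Let $\Gr$ be a balanced graph of order $n$ with $m\poly(\ell)$ edges and degrees
at most $2^{O(\ell)}$, whose weights are multiples of $2^{-\beta}$ with
$\beta=O(\ell^2)$. Let $W,B,C$ be its matrices and let
$1/\poly(\ell)\le\delta\le1$. In time $m\poly(\ell)$, and with any prescribed
failure probability $1/\poly(\ell)$, one can compute a balanced graph $\Gr'$ with
the same degrees, and cheap matrices $E,P,Q$, such that the matrices $W',B',C'$
of $\Gr'$ satisfy
\begin{equation}\label{eq:square}
W^2=W'+B'EC',\qquad
\begin{pmatrix}C\\CW\end{pmatrix}=QC',\qquad
[WB,\;B]=B'P ,
\end{equation}
with $\norm E\le\delta$ and $\norm P,\norm Q\le1+\delta$. The graph $\Gr'$ has
$O(n\ell^{16}\delta^{-2})$ edges, and its weights are multiples of $2^{-\beta'}$
with $\beta'=\beta+O(\log\ell)$.
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:replace} twice, with $\vartheta=\delta/4$. The replacements
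come from Lemma~\ref{lem:thin}, with $\theta=\mu\vartheta/2$ and with
$p=2^{-O(\ell)}$ small enough for a union bound.

\emph{Stage 1: paths of length two.} Let $R,L$ be the isometries of $\Gr$, and
write $W^2=L^*HR$ with $H=RL^*$. This $H$ is the matrix of a disjoint union of
complete bipartite graphs, one for each index $v$. The sources of that graph are
the edges $e$ with $e^+=v$, and its targets are the edges $f$ with $f^-=v$. The
pair $(e,f)$ has weight $w_ew_f/a_v$, so the degrees are $w_e$ and $w_f$. Each
block of $H$ has rank one and norm one, so we may take $\mu=1$. These graphs can
be sampled without listing their edges.

Sparsify them, and regard each pair $(e,f)$ of the result as an edge from $e^-$
to $f^+$. We obtain a balanced graph $\wt\Gr$ with the degrees of $\Gr$ and with
$m\poly(\ell)$ edges. Its isometries are $\wt R=R_\circ R$ and $\wt L=L_\circ L$.
Lemma~\ref{lem:replace}(i), with $X=R$ and $Y=L$, gives
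$W^2=\wt W+\wt BE_1\wt C$.

Since $H^*H=LL^*$ and $HH^*=RR^*$, the two matrices
\[
G_1=\begin{pmatrix}I-LL^*&0\\H&-I\end{pmatrix},\qquad
G_2=\begin{pmatrix}-I&H^*\\0&I-RR^*\end{pmatrix}
\]
satisfy $G_i^*G_i=\Gamma(H)$. Part (ii) of the lemma gives
\[
\begin{pmatrix}C\\RW-L\wt W\end{pmatrix}=\Phi_1\wt C,\qquad
\begin{pmatrix}LW^*-R\wt W^*\\B^*\end{pmatrix}=-\Phi_2\wt B^* .
\]
The projector $I-LL^*$ sends $RW-L\wt W$ to $CW$. The projector $I-RR^*$ sends
$LW^*-R\wt W^*$ to $B^*W^*$. Applying them to the corresponding blocks we get
\[
\begin{pmatrix}C\\CW\end{pmatrix}=Q_1\wt C,\qquad [WB,\;B]=\wt BP_1,\qquad
\norm{Q_1}^2,\ \norm{P_1}^2\le1+\vartheta .
\]

\emph{Stage 2: reducing the number of edges.} Group the adjacent source--target
pairs of $\wt\Gr$ into $O(\ell^2)$ classes, so that within a class the total
weights of the pairs differ by at most a factor two. Decompose each class as an
unweighted graph, with $\phi=\Theta(\ell^{-3})$ so small that at most half of its
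pairs are cut. Repeat on the cut pairs. After $O(\ell)$ rounds the edges of
$\wt\Gr$ are partitioned into graphs of weighted conductance at least $\phi/2$.
By Cheeger's inequality~\cite{Chung97} their gaps are at least $\mu=\phi^2/8$.
Each vertex lies in $O(\ell^3)$ of these graphs.

Now let $H$ be the matrix of their disjoint union and $R_H,L_H$ its isometries.
Let $X$ distribute each source of $\wt\Gr$ over its copies, with amplitudes equal
to the square roots of their shares of its degree. Let $Y$ do the same for the
targets. Then $R_HX=\wt R$ and $L_HY=\wt L$. Sparsify each graph and identify the
copies again. This defines $\Gr'$, whose isometries are $R_\circ X$ and
$L_\circ Y$. It has $O(n\ell^3\cdot\ell\theta^{-2})=O(n\ell^{16}\delta^{-2})$
edges.

Lemma~\ref{lem:replace}, with $G=[R_H,\,-L_H]$, gives
\[
\wt W=W'+B'E_2C',\qquad \wt R-\wt LW'=\Phi C',\qquad
\wt L-\wt RW'^*=\Phi B'^* .
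\]
Multiply the last two identities by $I-\wt L\wt L^*$ and by $I-\wt R\wt R^*$,
respectively. We obtain $\wt C=Q_2C'$ and $\wt B=B'P_2$, with
$\norm{Q_2}^2,\norm{P_2}^2\le1+\vartheta$.

\emph{Conclusion.} The identities~\eqref{eq:square} hold with
\[
E=P_2E_1Q_2+E_2,\qquad Q=Q_1Q_2,\qquad P=P_2P_1 .
\]
Here $\norm E\le(2+\vartheta)\vartheta\le\delta$ and
$\norm P,\norm Q\le1+\vartheta$. All three matrices are formed by a fixed number
of operations from isometries of the kind in Lemma~\ref{lem:cheap}(a). The only
pseudoinverses are those of the two matrices $\wt G$, and they have norm
$O(\ell^3)$. Thus $E$, $P$ and $Q$ are cheap. Each stage increases $\beta$ by
$O(\log\ell)$.
\end{proof}

\section{The cost of realizing the Fourier encoding}\label{sec:cost}

Let $T=2^K$ with $K=O(\ell)$, and put $\delta=1/(12(K+1)^2)$. Start from a
balanced graph $\Gr_0$ with $O(m)$ edges and dyadic weights of $O(\ell)$ bits.
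Apply Proposition~\ref{prop:square} $K$ times. The number of edges is reset at
every step and $\beta$ remains $O(\ell\log\ell)$, so the hypotheses persist. We
obtain graphs $\Gr_k$ with matrices $W_k,B_k,C_k$, and cheap matrices
$E_k,P_k,Q_k$ that relate $\Gr_{k-1}$ to $\Gr_k$ as in~\eqref{eq:square}.

The circuits for level $k$ use only the graphs listed at that step. They do not
call the circuits of other levels, so their costs do not compound.

The matrix $W_k$ is only a rough approximation of $W_0^{2^k}$. The
identities~\eqref{eq:square}, however, are exact, and together they determine the
exact trajectory.

\begin{proposition}\label{prop:system}
The matrix of the map $x\mapsto\sum_{s<T}|s\rangle\otimes C_0W_0^sx$ is cheap.
\end{proposition}
\begin{proof}
Let $x_s=W_0^sx$. For $0\le k\le K$ and $0\le j<2^{K-k}$ we attach to the time
interval $[j2^k,(j+1)2^k]$ two vectors indexed by the edges of $\Gr_k$:
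\begin{equation}\label{eq:up}
h_{k,j}=C_kx_{j2^k},\qquad g_{0,j}=0,\qquad
g_{k,j}=P_k\begin{pmatrix}g_{k-1,2j}\\g_{k-1,2j+1}\end{pmatrix}+E_kh_{k,j}
\quad(k\ge1).
\end{equation}
We claim that $g_{k,j}$ corrects the error made by $W_k$ on this interval:
\begin{equation}\label{eq:residual}
x_{(j+1)2^k}=W_kx_{j2^k}+B_kg_{k,j}.
\end{equation}
This is clear for $k=0$. Applying it at level $k-1$ to the two halves of the
interval gives
\[
x_{(j+1)2^k}=W_{k-1}^2x_{j2^k}+[W_{k-1}B_{k-1},\;B_{k-1}]
\begin{pmatrix}g_{k-1,2j}\\g_{k-1,2j+1}\end{pmatrix}.
\]
The first and third identities of~\eqref{eq:square} turn this
into~\eqref{eq:residual}.

Next, multiply~\eqref{eq:residual} for the first half by $C_{k-1}$, and use the
second identity of~\eqref{eq:square}. We find
\begin{equation}\label{eq:down}
\begin{pmatrix}h_{k-1,2j}\\h_{k-1,2j+1}\end{pmatrix}
=Q_kh_{k,j}+\begin{pmatrix}0\\C_{k-1}B_{k-1}\,g_{k-1,2j}\end{pmatrix},
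\qquad h_{K,0}=C_Kx .
\end{equation}
Collect all the $h_{k,j}$ in a vector $h$ and all the $g_{k,j}$ in a vector $g$.
The recursions in~\eqref{eq:up} and~\eqref{eq:down} become
\begin{equation}\label{eq:system}
\mathcal M\begin{pmatrix}h\\g\end{pmatrix}=\begin{pmatrix}r\\0\end{pmatrix},
\qquad
\mathcal M=\begin{pmatrix}I-\mathcal Q&-\mathcal F\\-\mathcal E&I-\mathcal P\end{pmatrix},
\end{equation}
where $r$ equals $C_Kx$ at level $K$ and vanishes elsewhere. For $1\le k\le K$,
and with $I_k$ the identity on $K-k$ clock qubits, the nonzero blocks are as
follows:
\begin{itemize}
\item $\mathcal Q$ maps level $k$ to level $k-1$ by $I_k\otimes Q_k$;
\item $\mathcal P$ maps level $k-1$ to level $k$ by $I_k\otimes P_k$;
\item $\mathcal E$ acts on level $k$ by $I_k\otimes E_k$;
\item $\mathcal F$ acts on level $k-1$ by
$I_k\otimes|1\rangle\langle0|\otimes C_{k-1}B_{k-1}$.
\end{itemize}
The order of $\mathcal M$ exceeds $T$, but it consists of $O(K)$ cheap blocks.
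It is therefore cheap, and $\norm{\mathcal M}\le4$.

The matrices $\mathcal P$ and $\mathcal Q$ have norm at most $1+\delta$, and
their $(K+1)$st powers vanish. Thus $(I-\mathcal P)^{-1}$ and
$(I-\mathcal Q)^{-1}$ have norm at most $(K+1)(1+\delta)^K\le2(K+1)$. Let
$\mathcal M_0$ be the block triangular matrix obtained by deleting $\mathcal E$.
Since $\norm{\mathcal F}\le1$,
\[
\norm{\mathcal M_0^{-1}}\le2(K+1)+4(K+1)^2\le6(K+1)^2=\frac1{2\delta}.
\]
As $\norm{\mathcal E}\le\delta$, the matrix $\mathcal M$ is invertible and
$\norm{\mathcal M^{-1}}\le12(K+1)^2$. By Lemma~\ref{lem:cheap}(c),
$\mathcal M^{-1}$ is cheap. The vector sought is level $0$ of $h$, so the map is
a block of $\mathcal M^{-1}$ multiplied by $C_K$.
\end{proof}

It remains to treat the signs and the damping.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be the least power of two with $2\rho^{-T}(T+\rho/\eta)\le\eps/2$. It has
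the stated order, and $K=\log_2T=O(\ell)$.

Write $S=S_+-S_-$ for the decomposition into positive and negative parts. Greedy
completion gives a nonnegative matrix $S_0$, with at most $2N$ nonzero entries,
such that $S_++S_-+S_0$ has row and column sums $\rho d$. The matrix
\[
\begin{pmatrix}S_++S_0/2&S_-+S_0/2\\S_-+S_0/2&S_++S_0/2\end{pmatrix}
\]
lists the weights of a balanced graph $\Gr_0$ of order $2N$, with columns as
sources and rows as targets. It has $O(m)$ edges, and its weights are multiples
of $\eta/2$. The cheap isometry $\iota x=(x,-x)/\sqrt2$ satisfies
$W_0\iota=\iota V$, where $V=W/\rho$. Hence $C=C_0\iota$ satisfies
$C^*C=I-V^*V$, and $C_0W_0^s\iota=CV^s$.

With probability at least $0.99$ all $K$ squarings succeed. By
Proposition~\ref{prop:system} the map $\Ob$ of~\eqref{eq:obs} is then cheap. By
Proposition~\ref{prop:model} it is within $\rho^{-2T}\le\eps/8$ of the isometry
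$\Omega=\Ob(\Ob^*\Ob)^{-1/2}$. Lemma~\ref{lem:cheap}(c) gives a block encoding
$U$ of $\Omega$ with subnormalization one and error $\xi=\eps^2/128$.

For a unit vector $x$, the unit vectors $U(|0\rangle\otimes x)$ and
$|0\rangle\otimes\Omega x$ have an inner product of real part at least $1-\xi$.
Their distance is therefore at most $\sqrt{2\xi}=\eps/8$. Let the circuit be $U$
followed by the Fourier transform on the clock. Its isometry $J$ is within
$\eps/4$ of $F\Ob$, with the ancillas in zero. Replacing $F\Ob$ by $J$ changes
the sum in~\eqref{eq:main} by at most $\eps/2$, and
Proposition~\ref{prop:model} completes the proof.
\end{proof}

\begin{remark}\label{rem:lower}
The precomputation cannot be replaced by oracle access to the entries. For bits
$y_0,\dots,y_{n-1}$, let $W$ be the permutation
$(j,c)\mapsto(j+1\bmod n,\,c\oplus y_j)$. For $t\le n$, one application of $W^t$
reveals the parity of $t$ bits, which needs at least $t/2$ quantum
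queries~\cite{BBC01}.
\end{remark}

\section{The class reachable with the Fourier encoding}

By an \emph{evaluation} of a scalar function we mean a reversible circuit that
maps $j$ to the value at the $j$th node, with error a small multiple of $\eps$.
For powers, exponentials and Cayley factors its size is polynomial in $\ell$ and
in the bit length of the parameters. The statements below assume that the
precomputation has succeeded.

\begin{corollary}\label{cor:block}
For a walk matrix $W$ and a scalar $f$ as in Theorem~\ref{thm:main}, $f(W)$ has a
block encoding with subnormalization one and error $2\eps$. It uses the circuit
for $J$, its inverse and two evaluations of $f$. In particular $W^t$ has a block
encoding with subnormalization one, error $3\eps$ and cost $\poly(\ell)$ for
every integer $0\le t\le\eps/(2\eta)$.
\end{corollary}
\begin{proof}
Run the circuit and compute $f(z_j)$. Rotate a new qubit so that its
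$|0\rangle$ amplitude is $f(z_j)$, then undo the evaluation and the circuit. Up
to rounding, the resulting block is $\sum_jf(z_j)\Pi_j$. For the powers take
$f(z)=(z/\rho^2)^t$, and note that $1-\rho^{-2t}\le2t\eta\le\eps$.
\end{proof}

For a dominant matrix $A$, the Cayley transform of~\cite{DC26} applied to $iA$ is
the contraction
\[
\Cay_{\sigma,\gamma}(iA)=(A+i\sigma I-\gamma I)(A+i\sigma I+\gamma I)^{-1}.
\]

\begin{corollary}\label{cor:half}
Let $A$ be a dominant matrix, let $\gamma_0,\eps\in(0,1/2]$, and put
$\ell=b+\log_2(m/(\gamma_0\eps))$. After one precomputation of time
$m\poly(\ell)$, each of the following has a block encoding with subnormalization
one and error $\eps$, at cost $\poly(\ell)$ plus two evaluations of the function:
\begin{enumerate}
\item $f(A)$, for $f$ analytic and bounded by one on $\re\lambda>-\gamma_0$;
\item $r(A)$, for $r$ rational and bounded by one on $\re\lambda\ge0$, with at
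most $1/\gamma_0$ poles counted with multiplicity, all in
$\re\lambda\le-\gamma_0$;
\item $e^{-tA}$, for $0\le t\le1/\gamma_0$.
\end{enumerate}
Item 2 contains $\Cay_{\sigma,\gamma}(iA)$ and
$\gamma(A+i\sigma I+\gamma I)^{-1}$ for all $\sigma\in\R$ and
$\gamma\ge\gamma_0$.
\end{corollary}
\begin{proof}
Let $\gamma_1=\eps\gamma_0^2/8$. We first check that each of these functions is
bounded by $1+\eps/2$ on $\re\lambda>-\gamma_1$. This is immediate for items 1
and 3. In item 2, let $p_k$ be the poles. The function
$r(\lambda)\prod_k(\lambda-p_k)/(\lambda+\bar p_k)$ is bounded by one on the left
half-plane, by the maximum principle. Hence for $-\gamma_1<\re\lambda\le0$,
\[
|r(\lambda)|\le\Bigl(\frac{\gamma_0+\gamma_1}{\gamma_0-\gamma_1}\Bigr)^{1/\gamma_0}
\le e^{3\eps/8}\le1+\eps/2 .
\]
Put $W=I-2^{-b}A$, and let $\eta$ be the largest power of two with
$3\eta2^b\le\gamma_1$. The map $\lambda=2^b(1-z)$ sends the disk $|z|<\rho^2$
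into $\re\lambda>-\gamma_1$. Apply Corollary~\ref{cor:block}, with $\eps/4$ in
place of $\eps$, to the function divided by $1+\eps/2$. The matrix function is a
contraction by von Neumann's inequality, so the division changes it by at most
$\eps/2$.
\end{proof}

\begin{remark}
If $A$ is also symmetric, the unitary encoding $\Cay_{\sigma,\gamma}(A)$ follows.
Let $\gamma\ge\gamma_0$ and $|\sigma|\le2^{b+1}$, and put $w=\sigma-i\gamma$ and
$\tau=|\sigma|+\gamma$. The corollary encodes $X=\tau(A+\tau I)^{-1}$. With
$Y=I-(1+w/\tau)X$ we have $(A-wI)^{-1}=\tau^{-1}XY^{-1}$ and
$\norm{Y^{-1}}\le3\tau/\gamma$. Inverting $Y$ encodes the resolvent with
subnormalization $O(1/\gamma)$, and amplifying $I-2i\gamma(A-wI)^{-1}$ as
in~\cite{DC26} gives the transform. The cost is $(1+|\sigma|/\gamma)\poly(\ell)$.
This applies to the Sturm--Liouville matrices of~\cite{DC26} with no smoothness
assumption, but it uses a table, which their construction does not.
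\end{remark}

Because $J$ does not depend on $f$, the encodings of different matrices can be
combined.

\begin{corollary}\label{cor:tensor}
Let $W^{(1)},\dots,W^{(q)}$ be walk matrices acting on different tensor factors,
each encoded by Theorem~\ref{thm:main} with the same $\eta$ and $\eps$. If $f$ is
analytic and bounded by one on the polydisk of radius $\rho^2$, then
\[
\Bigl\|f(W^{(1)},\dots,W^{(q)})-\sum_{j_1,\dots,j_q}f(z_{j_1},\dots,z_{j_q})\,
\Pi^{(1)}_{j_1}\otimes\dots\otimes\Pi^{(q)}_{j_q}\Bigr\|\le q\eps .
\]
\end{corollary}
\begin{proof}
Replace one variable at a time. At step $i$, fix $j_1,\dots,j_{i-1}$ and consider
\[
z\mapsto f(z_{j_1},\dots,z_{j_{i-1}},z,W^{(i+1)},\dots,W^{(q)}).
\]
This function has norm at most one, as one sees by dilating each remaining
matrix to a unitary on its own factor~\cite{SF10}. So~\eqref{eq:main} applies to
it. The error of the step is a compression of the direct sum of these errors
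over $j_1,\dots,j_{i-1}$, and has norm at most $\eps$.
\end{proof}

This covers resolvents of Kronecker sums, such as shifted Sylvester operators.
The matrix has order $N^q$, and the precomputation is that of $q$ matrices of
order $N$.

\section{Determinants and counting}

We now give a problem for which the encoding repays its precomputation. Running
times include all classical work and count a look-up as one step.

We use one further classical result~\cite{CKP16,CKK18}. A nonsingular row or
column diagonally dominant system with $m$ nonzero entries and condition number
$\kappa$ can be solved to relative error $\xi$, with high probability, in time
$m\poly(\log(m\kappa/\xi))$.

\begin{theorem}\label{thm:det}
Let $M$ be a nonsingular integer matrix of order $N$, with $m$ nonzero entries of
modulus at most $2^b$, such that $|M_{ii}|\ge\sum_{j\ne i}|M_{ij}|$ for all $i$.
Given $\kappa\ge\max\{1,\norm{M^{-1}}\}$ and $\eps\in(0,1/2]$, a quantum
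algorithm finds the sign of $\det M$ and estimates $\log|\det M|$ within $\eps$,
with probability at least $2/3$, in time
\[
(m+N/\eps)\,\poly\bigl(b+\log(m\kappa/\eps)\bigr).
\]
\end{theorem}
\begin{proof}
Changing the signs of rows, assume that the diagonal is positive. By
Gershgorin's theorem the real eigenvalues are then positive, so $\det M>0$. Let
$\tau$ be the largest power of two not exceeding $\eps/(8N\kappa)$, and put
$M'=M+\tau I$. The eigenvalues of $M$ have modulus at least $1/\kappa$, so
\[
|\log\det M'-\log\det M|\le2N\tau\kappa\le\eps/4 .
\]

Let $\widehat M$ have the diagonal of $M'$ and the off-diagonal entries
$-|M_{ij}|$. Its inverse is nonnegative and has $\infty$-norm at most $1/\tau$.
With the classical solver, find a dyadic vector $x$, with entries of
$O(b+\log(N/\tau))$ bits, such that all entries of $\widehat M^Tx$ lie in
$[1/2,3/2]$. Then $x>0$, and $\diag(x)M'$ is diagonally dominant by columns as
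well as by rows.

Set $d_i=x_iM'_{ii}$, $S_{ii}=0$ and $S_{ij}=-x_iM_{ij}$ for $i\ne j$. After
clearing denominators, these define a walk matrix $W$. It is similar to
$\diag(d)^{-1}S$, whose $\infty$-norm is at most $1-\theta$ with
$\theta=\tau2^{-b-1}$. Moreover
\[
\log\det M'=\sum_i\log M'_{ii}+\tr\log(I-W).
\]

Let $\eta$ be the largest power of two not exceeding $\eps\theta/(16N)$, and put
\[
f(z)=\frac{\log(1+4\eta-z)}\Lambda,\qquad\Lambda=\log(1/\eta)+4 .
\]
This function is analytic and bounded by one on $|z|<\rho^2$, because
$\rho^2\le1+3\eta$. The eigenvalues of $W$ have modulus at most $1-\theta$, so
\[
|\Lambda\tr f(W)-\tr\log(I-W)|\le4\eta N/\theta\le\eps/4 .
\]

Encode $f(W)$ by Corollary~\ref{cor:block} with error $\eps/(4N\Lambda)$, and let
$X$ be the encoded block of order $N$. Then $\Lambda\re\tr X$ is within $\eps/4$
of $\Lambda\tr f(W)$. The Hadamard test on one half of
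$N^{-1/2}\sum_i|i\rangle|i\rangle$ accepts with probability
$(1+\re\tr X/N)/2$. Amplitude estimation~\cite{BHMT02} finds this probability
within $\eps/(8N\Lambda)$, with success probability at least $8/\pi^2$, from
$O(N\Lambda/\eps)$ uses of the encoding. The four errors add up to at most
$\eps$. The precomputation is performed once, and each use has polylogarithmic
cost.
\end{proof}

For diagonal matrices with entries $1$ or $4$, such an estimate gives the exact
number of entries equal to $4$. This requires $\Omega(N)$ quantum
queries~\cite{BBC01}. The theorem is thus optimal up to polylogarithmic factors
when $m=O(N)$ and $\eps$ is constant.

\begin{corollary}\label{cor:count}
Consider a connected undirected graph, or a connected Eulerian directed graph,
with $N$ vertices and $m$ edges of positive integer weights at most $2^b$. The
total weight of its spanning trees, respectively of its arborescences with a
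given root, can be approximated to relative error $\eps$, with probability at
least $2/3$, in quantum time $(m+N/\eps)\poly(b+\log(m/\eps))$. The same holds
for the number of Euler tours of an unweighted directed graph.
\end{corollary}
\begin{proof}
By the matrix-tree theorem~\cite[Section 5.6]{Stanley99}, the total weight is the
determinant of the Laplacian with the row and column of the root deleted. This
matrix $M$ is diagonally dominant. Its symmetric part is the corresponding minor
for a connected undirected graph with weights at least $1/2$. The
Cauchy--Schwarz inequality along a path from $v$ to the root gives
$x_v^2\le2N\,x^TMx$. Hence $\norm{M^{-1}}\le2N^2$, and Theorem~\ref{thm:det}
applies. By the BEST theorem~\cite[Section 5.6]{Stanley99}, the number of Euler
tours is the number of arborescences multiplied by
$\prod_v(\operatorname{outdeg}v-1)!$.
\end{proof}

\section{Conclusions and open problems}

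For real matrices that are diagonally dominant by rows and columns, a quantum
computer with table look-ups has a counterpart of a stored factorization. It is
computed in nearly linear time and applied at polylogarithmic cost. Unlike a
classical factorization it is not tied to one shift: the same circuit gives every
function that is analytic and bounded on a slightly enlarged right half-plane.
Used repeatedly, it approximates determinants in time $\Ot(m+N/\eps)$.

The results are asymptotic. We have not optimized the powers of $\ell$, which are
large, and we report no experiments. Most of the loss comes from the expander
decomposition, and a geometric coarsening might avoid it on meshes.

A second question concerns the entries. Signs are removed by the double cover in
the proof of Theorem~\ref{thm:main}, but arbitrary complex or block entries are
not covered. Proposition~\ref{prop:system} uses only the
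identities~\eqref{eq:square}, with their norm bounds and cheap factors, so it is
the sparsification that would have to be extended.

Finally, the table is needed only because the graphs $\Gr_k$ are arbitrary. For
structured families they might have descriptions of polylogarithmic length. This
would give the Fourier encoding without a quantum memory and without reading the
whole matrix.

\end{document}
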